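# Which Causal Models Give Unbiased Estimates? A Short Proof of Spiegler's Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent fits a directed acyclic graph to a joint distribution, observes one variable and estimates the others. Each variable takes finitely many real values, and at least two. Spiegler (2020) showed that the estimates are correct on average for every full-support distribution if and only if the graph is perfect, meaning that any two parents of a node are linked. I give a short proof of this theorem from the definitions. Sufficiency is a brief induction of a classical kind. Necessity follows from one explicit distribution, which serves for every location of the observed variable and requires no approximation. The same construction also yields Spiegler's characterization for a single estimated variable, in a form that replaces *d*-separation with ordinary connectivity.

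## 1 Introduction

An agent who knows the distribution of the variables around him obeys the law of iterated expectations: his conditional estimates average out to the true means. An agent who reads the data through a wrong causal model may lose this property. Spiegler (2020) determined which causal models preserve it for all full-support distributions over finitely-valued, non-constant variables. They are the models with no *v-collider*, that is, no pair of unlinked causes with a common direct effect.

The statement is elementary, but its proof draws on a good deal of theory. Sufficiency goes through the classification of observationally equivalent graphs and a lemma about ancestral cliques. Necessity goes through a second characterization, stated in terms of *d*-separation, whose proof uses that lemma again along with several approximations. This paper gives a direct proof that needs none of these tools. The following example contains the idea of the harder direction.

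*Example 1.1: Expert reviewers*

Consider a variation on Spiegler's story about product reviews. A review depends on the product's quality and on the reviewer's expertise. Experts judge more accurately than novices, and they are more often assigned to good products:

| Quality | Reviewer | Frequency | Probability of a favorable review |
|---|---|---|---|
| high | expert | 5/16 | 11/16 |
| high | novice | 3/16 | 9/16 |
| low | expert | 3/16 | 5/16 |
| low | novice | 5/16 | 7/16 |

A consumer's model is $\text{quality}\to\text{review}\leftarrow\text{expertise}$. He learns the last column correctly. However, he treats the two causes as independent, and so gives each row the weight $1/4$. He concludes that half of all reviews are favorable, while the true share is $33/64$.

This one mistake produces a bias whichever variable he observes. If he observes quality or expertise, he is right about the distribution of his signal. His forecasts of a favorable review then average out to his prior of $1/2$, which is too low. If he observes the review, he receives good news more often than he expects. His estimates of quality are then too high on average.

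*Overview of the argument*

Section 2 sets up the model. Section 3.1 contains the entire proof of the theorem. Its main step is to write the above table as a formula that makes sense for arbitrary finite sets of values, inside any graph with a v-collider. Section 3.2 is a supplement that extends the formula to the question of whether a given variable is estimated without bias. Section 4 compares the proof with earlier work and identifies the borrowed ideas.

## 2 The Model

The setting is that of Spiegler (2020). Let $N$ be a finite set of nodes that contains $0$. For each $i\in N$, the variable $x_i$ takes values in a finite set $X_i\subset\mathbb R$ with at least two elements. (This is implicit in the original statement: a v-collider of constants causes no bias.) Write $x_M=(x_i)_{i\in M}$ for $M\subseteq N$. An *objective distribution* is a probability distribution $p$ with full support on $X=\prod_{i\in N}X_i$.

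The agent's causal model is a directed acyclic graph (DAG) $R$ on $N$, and $R(i)$ denotes the set of parents of $i$. His belief is

$$p_R(x)=\prod_{i\in N}p(x_i\mid x_{R(i)}). \tag{1}$$

Let $E$ and $E_R$ denote expectation under $p$ and $p_R$. The agent observes $x_0$, and his estimate of $x_i$ is $e_i=E_R(x_i\mid x_0)$. Its objective average is

$$E(e_i)=\sum_{x_0}p(x_0)E_R(x_i\mid x_0).$$

Spiegler also lets $p$ cover variables outside $N$, including the estimates themselves. These can be appended to any distribution on $X$, and they affect neither $E(e_i)$ nor $E(x_i)$.

**Definition 1** *$R$ induces an **unbiased estimate** of $x_i$ if $E(e_i)=E(x_i)$ for every objective distribution. It induces **universally unbiased estimates** if this is true of every $i\in N-\{0\}$.*

Two nodes are *linked* if one is a parent of the other. A *clique* is a set of pairwise linked nodes. A *v-collider* is a configuration $j\to k\leftarrow h$ whose *upper nodes* $j$ and $h$ are distinct and unlinked.

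**Definition 2** *$R$ is **perfect** if it has no v-collider. Equivalently, $R(k)$ is a clique for every $k$.*

Two immediate facts will be used. First, order the nodes so that parents precede their children. Summing (1) over the variables from last to first removes one factor at a time. Thus $p_R$ is a probability distribution, under which the law of $x_k$ given all earlier variables is $p(x_k\mid x_{R(k)})$. Hence

$$p_R(x_k,x_{R(k)})=p_R(x_{R(k)})\,p(x_k\mid x_{R(k)}). \tag{2}$$

Second, by the law of iterated expectations for $p_R$,

$$p_R(x_0)\equiv p(x_0)\quad\Longrightarrow\quad E(e_i)=E_R(x_i). \tag{3}$$

## 3 General Results

### 3.1 Universally Unbiased Estimates

**Proposition 1 (Spiegler (2020))** *In the model of Section 2, the estimates induced by $R$ are universally unbiased if and only if $R$ is perfect.*

**Proof of sufficiency.** Let $R$ be perfect. I show that $p_R(x_C)\equiv p(x_C)$ for every clique $C$, by induction on the position of its last node $k$. The empty clique is trivial. The set $R(k)$ is a clique of nodes that precede $k$, so $p_R(x_{R(k)})\equiv p(x_{R(k)})$. By (2), $p_R$ and $p$ have the same marginal on $\{k\}\cup R(k)$. This set contains $C$, which completes the induction.

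Single nodes are cliques, so (3) gives $E(e_i)=E_R(x_i)=E(x_i)$. ■

**Proof of necessity.** Let $j\to k\leftarrow h$ be a v-collider. Changing the origin and unit of a variable does not affect whether estimates are biased. We may therefore assume that the elements of each $X_i$ lie in $[-\frac12,\frac12]$ and sum to zero. Let $u$ be the uniform distribution on $X$. Under $u$ the variables are independent, and $x_i$ has mean zero and variance $v_i>0$. Define

$$p(x)=u(x)\,(1+x_jx_h)\,(1+x_jx_k+x_jx_hx_k). \tag{4}$$

All the factors are positive, and summing over $x_k$ leaves $u(x_{N-\{k\}})(1+x_jx_h)$. So $p$ is an objective distribution, under which every variable other than $x_k$ is uniform. When we expand $\sum_x p(x)x_k$, every term that contains some variable to the first power sums to zero. One term survives:

$$E(x_k)=\sum_x u(x)\,x_j^2x_h^2x_k^2=v_jv_hv_k>0.$$

Next, compute the belief. The variables outside $\{j,h,k\}$ are independent of each other and of $(x_j,x_h,x_k)$. They contribute uniform factors to (1), and conditioning on them has no effect. Neither $j$ nor $h$ has a parent in $\{j,h,k\}$, so their factors are uniform too. The factor of $k$ is $p(x_k\mid x_j,x_h)$. Therefore

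$$p_R(x)=u(x)\,(1+x_jx_k+x_jx_hx_k). \tag{5}$$

Summing (5) over either $x_j$ or $x_k$ leaves a uniform distribution. Thus every variable is uniform under $p_R$.

If $k\neq0$, then $p_R(x_0)\equiv p(x_0)$, and (3) gives

$$E(e_k)=E_R(x_k)=0<E(x_k).$$

If $k=0$, then (5) gives $p_R(x_j\mid x_k)=u(x_j)(1+x_jx_k)$. Hence $e_j=v_jx_k$, and

$$E(e_j)=v_jE(x_k)>0=E(x_j).\qquad ■$$

*Comment: The three terms in (4)*

The term $x_jx_h$ is the correlation that the agent overlooks. Fitting his model simply erases it. The term $x_jx_hx_k$ turns this correlation into a shift in the mean of $x_k$. The term $x_jx_k$ makes $x_k$ informative about $x_j$, so that the shift is passed on to $e_j$ when $x_k$ is the signal. Example 1.1 is the case $X_i=\{-\frac12,\frac12\}$, with $x_j$, $x_h$ and $x_k$ standing for quality, expertise and the review.

### 3.2 Unbiased Estimates of a Specific Variable

Spiegler deduces necessity from a finer result about a fixed variable $x_i$, $i\ne0$. The above proof bypasses that result, but the same construction recovers it.

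A *path* is a sequence of distinct nodes in which consecutive nodes are linked. It is *directed* if all its links point forward. A single node counts as a directed path. Nodes with no directed path to $0$ or $i$ can be summed out of (1) without affecting $e_i$. Following Spiegler, I delete them and assume that

$$\text{every node has a directed path to }0\text{ or to }i. \tag{6}$$

A *collider on a path* is an interior node into which both adjacent links of the path point. The node $0$ *blocks* a path if it is an interior node of the path that is not a collider, or if some collider on the path has no directed path to $0$. It *d-separates* $\{i\}$ and $\{j,h\}$ if $j,h\notin\{0,i\}$ and it blocks all paths from $i$ to $j$ or $h$. Finally, let $K$ be the set of nodes that can be reached from $i$ by a path that avoids $0$.

**Proposition 2** *In the model of Section 2, fix $i\neq0$ and assume (6). The following are equivalent:*

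*(a) $R$ induces an unbiased estimate of $x_i$.*

*(b) $K$ contains no upper node of a v-collider.*

*(c) The node $0$ d-separates $\{i\}$ and $\{j,h\}$ whenever $j\to k\leftarrow h$ is a v-collider.*

The equivalence of (a) and (c) is due to Spiegler. Condition (b) says that to check it, one only needs to remove the signal from the graph and inspect the connected component of $i$. The proof is in the Appendix. It uses additional factors $1+x_ax_b$ to carry the bias along paths from the v-collider to $i$ and $0$.

## 4 Related Literature

Formula (1) was proposed as a model of belief distortion by Spiegler (2016a). Ambuehl, Bhui and Thysen (2026) survey the literature that followed. Proposition 1 appeared in the discussion paper Spiegler (2016b) and was published in Spiegler (2020). My comparison is with the September 2018 manuscript of the latter, where it is Proposition 2 and the result for a specific variable is Proposition 4.

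There, sufficiency rests on two imported results. The equivalence theorem of Verma and Pearl (1991) shows that any clique of a perfect DAG is ancestral in some equivalent DAG. A lemma from Spiegler (2017) then shows that the clique's marginal is undistorted. The induction in Section 3.1 replaces both. It is an instance of the classical argument for gluing marginals along sets with the running intersection property, and I claim no novelty for that idea. See Vorob'ev (1962), Kellerer (1964) and Lauritzen (1996), and the related treatment of perfect sequences in Jiroušek (2000). The final step, from correct marginals to unbiased estimates, is Spiegler's.

The main simplification concerns necessity. I retain Spiegler's plan of correlating the upper nodes of a v-collider and making irrelevant variables independent. Even when stripped of *d*-separation and applied to a single v-collider, his argument treats three positions of the signal separately. One is referred to the ancestral-clique lemma. The other two are computed approximately, near degenerate binary distributions, and a further perturbation accommodates larger sets of values. Formula (4) replaces all of these steps. It has full support on the given sets of values from the outset, and both possible biases are read off the single number $E(x_k)$. Writing a distribution as a product measure times a polynomial in centered variables is a standard device (e.g., Bahadur (1961)). My contribution is the choice of polynomial and the resulting proof.

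## 5 Conclusion

In the finite, full-support model, Spiegler's theorem reduces to two observations. In a perfect DAG, correct marginals pass from each set of parents to their child. In an imperfect DAG, an overlooked correlation can shift the mean of exactly one variable without the agent's knowledge. If he does not observe that variable, he misestimates it. If he does observe it, he misestimates one of its causes.

## Appendix: Proof of Proposition 2

**(b) implies (a) and (c).** Assume (b). A parent of $0$ that lies in $K$ is not an upper node, so it is linked to every other parent of $0$. Hence $R(0)$ is either contained in $K$ or disjoint from it.

Let $Q$ be the restriction of $R$ to $M=K\cup\{0\}$. It is perfect, because a v-collider in $Q$ would have an upper node in $K$. No link joins $K$ to $N-M$. Together with the property of $R(0)$, this shows that the factors involving $x_K$ are the same in $p_R$ and $p_Q$. Thus $p_R(x)=p_Q(x_M)\,g(x_{N-K})$ for some positive function $g$, and so $p_R(x_K\mid x_0)=p_Q(x_K\mid x_0)$. Proposition 1, applied to $Q$, gives (a).

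For (c), note that $i\in K$ is not an upper node. Neither is $0$: in a v-collider $0\to k\leftarrow h$, acyclicity and (6) would give a directed path from $k$ to $i$ that avoids $0$, placing $h$ in $K$. Any path from $i$ to an upper node must therefore pass through $0$, arriving from a node in $K$ and leaving to a node outside $K$. These two nodes are not both parents of $0$, so the path is blocked.

**If (b) fails, so do (c) and (a).** Among all paths from $i$ to an upper node that avoid $0$, let $L$ be a shortest one. Let $j$ be its last node, and let $j\to k\leftarrow h$ be a v-collider. By minimality, $h\notin L$. Also, $L$ has no collider $a\to b\leftarrow c$. Indeed, if $a$ and $c$ were linked we could skip $b$, and otherwise we could stop at the first of them. Thus either $i=j$ or $L$ is an unblocked path, and (c) fails. The failure of (a) takes three steps.

*Step 1: Selecting links.* There are two cases.

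*Case A: Some directed path $D$ from $k$ to $i$ avoids $0$.* Select the links of $D$.

*Case B: There is no such path.* By (6), there is a directed path $D$ from $k$ to $0$. Since $L$ has no collider, each of its nodes has a directed path along $L$ to $j$ or to $i$. If such a node were on $D$, the first possibility would create a cycle and the second would put us in Case A. So $D$ and $L$ are disjoint. Select the links of both.

In either case, no node receives two selected links, $k$ receives none, and none touches $h$.

*Step 2: The distribution.* Normalize the variables as in Section 3.1. Define conditional distributions

$$f_k=u(x_k)(1+x_jx_k+x_jx_hx_k),\qquad f_b=u(x_b)(1+x_ax_b)\ \text{ for each selected link }a\to b,$$

and let $f_l=u(x_l)$ for every other node $l$. Let $q=\prod_l f_l$. Summing from last to first shows that $q$ is a distribution with $q(x_l\mid x_{R(l)})=f_l$.

Let $T$ consist of all nodes up to and including the later of $j$ and $h$. Note that $T$ is disjoint from $D$. Define

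$$p(x)=\Big[\prod_{l\in T}f_l+\varepsilon\,u(x_T)\,x_jx_h\Big]\prod_{l\notin T}f_l. \tag{7}$$

For small $\varepsilon>0$ this is an objective distribution, and the bracket is $p(x_T)$. For $l\notin T$, it follows directly that $p(x_l\mid x_{R(l)})=f_l$. For $l\in T$, the set $\{l\}\cup R(l)$ lies in $T$. It omits $j$ or $h$, because they are unlinked and one of them is last in $T$. Summing the bracket over the omitted variable removes the $\varepsilon$ term, so again $p(x_l\mid x_{R(l)})=f_l$. Hence $p_R=q$.

*Step 3: The bias.* Summing (7) over $x_D$, from last to first, deletes the factors $f_l$ with $l\in D$. No remaining $f_l$ depends on $x_h$. Summing next over $x_h$ removes the $\varepsilon$ term. What is left is a uniform distribution, multiplied in Case B by the factors $1+x_ax_b$ along $L$. Its one-variable marginals are uniform, as we see by summing inward from the ends of $L$.

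The same computation with $\varepsilon=0$ shows that $x_j$ and $x_h$ are independent and uniform under $q$. Therefore $p(x_j,x_h)=u(x_j,x_h)(1+\varepsilon x_jx_h)$. We conclude that every variable outside $D$ is uniform under both $p$ and $q$.

Given all earlier variables, $x_k$ has mean $v_kx_j(1+x_h)$, and $x_b$ has mean $v_bx_a$ for each link $a\to b$ of $D$. This holds under both $p$ and $q$. So the last node $m$ of $D$ satisfies

$$E(x_m)=\varepsilon\,v_jv_h\prod_{l\in D}v_l>0=E_R(x_m).$$

In Case A, $m=i$ and $0\notin D$. By (3), $E(e_i)=E_R(x_i)=0<E(x_i)$.

In Case B, $m=0$ and $i\notin D$. Consider the path from $i$ to $0$ formed by $L$, the link $j\to k$ and $D$. Summing $q$ over all variables off this path, including $x_h$, leaves a uniform distribution times one factor $1+x_ax_b$ for each link of the path. Eliminate its interior nodes one at a time, using

$$\sum_{x_b}u(x_b)(1+yx_b)(1+x_bz)=1+v_byz.$$

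The result is $q(x_0,x_i)=u(x_0,x_i)(1+\gamma x_0x_i)$ for some $\gamma>0$. Hence $e_i=\gamma v_ix_0$, and $E(e_i)=\gamma v_iE(x_0)>0=E(x_i)$. ■
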